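# Identification of separated MIMO switched models under state-dependent switching: a convex method and a matching statistical-query bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a switched linear system whose input, state and output are measured, while the mode is hidden and is chosen by an arbitrary causal rule. The input and the noise are Gaussian, and the system is bounded, uniformly stable and uniformly controllable, with fixed constants. Let $p$ be the dimension of a sample. Suppose that each mode generates a fraction at least $\alpha$ of the data, and that the parameter matrices are at Frobenius distance at least $\Delta$, where $\Delta$ exceeds a polylogarithm of $p/\alpha$. We show that a semidefinite program followed by least squares recovers the whole switching sequence from one trajectory, with sample size and running time $p^{O(1+\log(1/\alpha)/\log\Delta)}$. This is polynomial in $p$ and $1/\alpha$ when $\Delta$ is also at least a fixed power of either. No dwell time or dominant mode is needed. For $\Delta$ up to a small power of $p$, we prove that statistical-query algorithms cannot improve the ratio in the exponent by more than a constant factor.**

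## I. Introduction

The mode of a switched system is often decided by its state. When the mode is not recorded, the samples of each submodel then form a biased selection of the data. There may be no interval on which the mode is constant, and no submodel need account for most of the record.

Bako, Le, Lauer and Bloch [1] studied MIMO switched models with measured state. They argued that all the equations should be fitted jointly, and extended the sparse optimization method of [2] to a sum of norms. Their guarantees for the unweighted program require one submodel to generate more than half of the samples, whereas their experiment uses three equally frequent submodels. This raises the question addressed here: can having many outputs make identification tractable when the modes are numerous and none dominates?

Switched regression is NP-hard in general [3]. Algebraic methods [4], [5] accept any switching signal on noiseless data, but use polynomials whose degree is the number of modes. Moment relaxations [6] handle noise, without a polynomial bound on the cost of exact recovery. Block, Simchowitz and Tedrake [7] obtain polynomial sample sizes for piecewise affine systems, given an oracle for the nonconvex fitting problem. Provable algorithms for mixtures assume labels independent of the regressors [8], or a mode that is constant along each trajectory [9], [10]. The benefit of several responses is examined in [11] for the EM algorithm, again with independent labels. List-decodable regression [12] tolerates arbitrary outliers, but its exponent is a power of the inverse inlier fraction. With a scalar output, this is unavoidable for statistical-query (SQ) algorithms [13].

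In this paper, we show that the cost under state-dependent switching is governed by the ratio
$$\frac{\log(1/\alpha)}{\log\Delta}.$$
Here $\alpha$ bounds the share of each mode from below, and $\Delta$ bounds the Frobenius distance between modes from below. For matrices of bounded spectral norm, $\Delta^2$ measures the number of output directions in which two modes differ, so only a MIMO system can have a large $\Delta$. For stable, controllable systems with Gaussian excitation and at least polylogarithmic $\Delta$, we recover every label at cost $p^{O(1+\log(1/\alpha)/\log\Delta)}$. We also construct systems on which SQ algorithms need an exponent proportional to the same ratio. To our knowledge, no earlier method has a cost polynomial in both the dimension and the number of modes for noisy systems under general state-dependent switching.

The closest results come from robust statistics. Bakshi and Kothari [14] list-decode a subspace from independent inliers in polynomial time, with Frobenius error $O(1/\alpha)$. Diakonikolas et al. [15] use higher moments for regression when the samples come in batches known to share a label. Trading moment order for separation goes back to [16], [17], and an SQ counterpart for mean estimation is in [18]. We use the sum-of-squares approach of [14]–[17]. Our regressors, however, are dependent and are selected by the switching rule, which is where the certifiability theorem of [19] is needed. The lower bound follows the hidden-subspace method of [20], [21]. Its new ingredient is a finite switching rule that conceals well-separated submodels.

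Section II describes the model. Section II-A presents the convex relaxation, Section II-B the complete algorithm, and Section II-C the exact recovery theorem. Section III proves the lower bound, and Section IV concludes.

## II. Identification of the switched state-space model

Consider the system
$$
\begin{cases}x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)+w(t)\\ y(t)=C_{\sigma(t)}x(t)+D_{\sigma(t)}u(t)+v(t)\end{cases}\tag{1}
$$
with $x(t)\in\mathbb R^n$ and $\sigma(t)\in\{1,\dots,s\}$, $s\ge2$. The input may be absent. As in [1], set
$$
M_i=\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix},\quad z(t)=\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix},\quad \varphi(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\quad e(t)=\begin{bmatrix}w(t)\\v(t)\end{bmatrix},
$$
so that $z(t)=M_{\sigma(t)}\varphi(t)+e(t)$. The data are $\{\varphi(t),z(t)\}_{t=0}^{N-1}$, and $p=\dim\varphi+\dim z$. The regressor obeys
$$
\varphi(t)=F_{\sigma(t-1)}\varphi(t-1)+\eta(t),\qquad F_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\quad \eta(t)=\begin{bmatrix}w(t-1)\\u(t)\end{bmatrix}.\tag{2}
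$$
Call a word $(i_1,\dots,i_j)$ *admissible* if it equals $(\sigma(t-1),\dots,\sigma(t-j))$ with positive probability for some $t$. The assumptions involve a constant $\kappa\ge2$ and an integer $0\le\nu\le\kappa$.

**A1 (input and noise).** The vectors $u(t)$ and $e(t)$ are mutually independent centered Gaussians. Their covariances are time-invariant, possibly unknown, and at most $\kappa^2I$. The system starts from $x=0$ at time $-\nu-1$.

**A2 (causal switching).** Let $\mathcal F_t$ be generated by the inputs up to time $t$, the noises up to time $t-1$, and an independent random seed. Then $\sigma(t)$ is $\mathcal F_t$-measurable.

**A3 (stability and controllability).** We have $\|M_i\|_2\le\kappa$, and $\|A_{i_1}\cdots A_{i_j}\|_2\le\kappa\exp(-j/\kappa)$ for every admissible word. For every admissible $a=(i_1,\dots,i_\nu)$, the Gaussian vector
$$\eta_a(t)=\sum_{j=0}^{\nu}F_{i_1}\cdots F_{i_j}\,\eta(t-j)$$
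has covariance $\Sigma_a\succeq I$.

Assumption A2 covers piecewise linear systems with arbitrary regions, and adversaries who see the current state and input. The last condition in A3 is a lower bound on a controllability Gramian. It holds with $\nu=0$ if $u$ and $w$ have covariance at least $I$. With $\nu\ge1$, it also allows noiseless systems.

### A. Identification method

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Let $\mathcal I_i=\{t:\sigma(t)=i\}$ and $\ell=\log(\kappa psN/\delta)$, where $\delta\in(0,1)$ is a failure probability. The letter $c$ denotes a universal constant that may change between occurrences; $c_1,c_2,c_3$ are fixed universal constants.

For polynomials, $f\sqsubseteq g$ means that $g-f$ is a sum of squares. In bounded degree, this relation is preserved by expectations. We use three elementary facts.

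- If $0\sqsubseteq f\sqsubseteq g$, then $f^j\sqsubseteq g^j$.
- By Lagrange's identity, $\langle X,Y\rangle^2$ and $\|XY\|_F^2$ are $\sqsubseteq\|X\|_F^2\|Y\|_F^2$.
- The binary form $x^{2k}-y^{2k}-2ky^{2k-1}(x-y)$ is nonnegative, hence a sum of squares. This gives Jensen's inequality $(\mathbb Ef)^{2k}\sqsubseteq\mathbb Ef^{2k}$ for a random polynomial $f$.

A submodel is described by a matrix $M$ and the indicator $\omega\in\{0,1\}^N$ of its samples. The true system defines the linear functional
$$\Lambda^\circ[f]=\sum_{i=1}^sf(M_i,\mathbf 1_{\mathcal I_i}).$$
Fix an integer $k\ge1$ and a number $\beta>0$. We look for a linear functional $\Lambda$, defined on polynomials of degree at most $4k$ in $M$ and at most $2$ in $\omega$, that satisfies the following constraints for all times $\tau,t$.

**(C1)** $\Lambda[1]\le s$ and $\Lambda[\omega_t]=1$.

**(C2)** $\Lambda[g^2]\ge0$ for every $g$ affine in $\omega$ and of degree at most $2k$ in $M$.

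**(C3)** $0\le\Lambda[\omega_\tau\omega_tf^2]\le\Lambda[\omega_\tau f^2]$ for every $f(M)$ of degree at most $2k$.

**(C4)** $\Lambda[\omega_\tau(\kappa^2|f|^2-|Mf|^2)]\ge0$ for every vector polynomial $f(M)$ of degree at most $2k-1$.

**(C5)** As polynomials in a matrix variable $X$,
$$
\sum_t\Lambda\Big[\omega_\tau\omega_t\big\langle X-M,(z(t)-M\varphi(t))\varphi(t)^\top\big\rangle^{2k}\Big]\sqsubseteq N\beta^{2k}\Lambda\big[\omega_\tau\|X-M\|_F^{2k}\big].
$$

This is a semidefinite feasibility problem of size polynomial in $N$ and $p^k$. Constraint (C5) bounds the moments of the residual times the regressor in every direction. From any solution, we estimate the matrix active at time $t$ by
$$\hat M(t)=\Lambda[\omega_tM].$$
We first give a deterministic condition under which these estimates are accurate.

*Lemma 1:* Assume $\|M_i\|_2\le\kappa$. Suppose that there are symmetric matrices $\Xi(t)$ and a number $b\ge1$ such that $\varphi(t)\varphi(t)^\top-\Xi(t)\succeq I$ and, as polynomials in a matrix $G$ of the appropriate size,
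$$
\begin{aligned}
\sum_t\langle G,e(t)\varphi(t)^\top\rangle^{2k}&\sqsubseteq N\beta^{2k}\|G\|_F^{2k},\\
\sum_t\langle G,\Xi(t)\rangle^{2k}&\sqsubseteq bN\beta^{2k}\|G\|_F^{2k}.
\end{aligned}\tag{3}
$$
Then (C1)–(C5) are feasible, and every solution satisfies
$$
\sum_t\|\hat M(t)-M_{\sigma(t)}\|_F^{2k}\le bs^2N(9\kappa\beta)^{2k}.\tag{4}
$$

*Proof:* The functional $\Lambda^\circ$ satisfies (C1)–(C4). For $\tau\in\mathcal I_i$, it satisfies (C5) by the first line of (3) with $G=X-M_i$.

Let $\Lambda$ be any solution, and fix a mode $i$. Put $H=M_i-M$, and define the following polynomials in $M$:
$$
\rho=\|H\|_F^2,\qquad \psi=\|H^\top H\|_F^2,\qquad P_t=\langle H,(z(t)-M\varphi(t))\varphi(t)^\top\rangle,
$$
$$
Q_t=\langle H,e(t)\varphi(t)^\top\rangle,\qquad S_t=\langle H^\top H,\Xi(t)\rangle.
$$
For $t\in\mathcal I_i$ we have $z(t)-M\varphi(t)=H\varphi(t)+e(t)$. Therefore
$$\rho\sqsubseteq\langle H^\top H,\varphi(t)\varphi(t)^\top-\Xi(t)\rangle=P_t-Q_t-S_t,$$
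and Jensen's inequality gives $\rho^{2k}\sqsubseteq9^k(P_t^{2k}+Q_t^{2k}+S_t^{2k})$.

Apply $\Lambda[\omega_\tau\omega_t\,\cdot\,]$ and sum over $t\in\mathcal I_i$. By (C3), the sums on the right can be extended to all $t$. We bound the terms $P_t$ by (C5) at $X=M_i$. In the other terms, we remove $\omega_t$ by (C3) and use (3). This yields
$$
\sum_{t\in\mathcal I_i}\Lambda[\omega_\tau\omega_t\rho^{2k}]\le9^kN\beta^{2k}\big(2\Lambda[\omega_\tau\rho^k]+b\,\Lambda[\omega_\tau\psi^k]\big).\tag{5}
$$

We next compare $\psi$ with $\rho$. For a vector polynomial $f$,
$$4\kappa^2|f|^2-|Hf|^2=2(\kappa^2|f|^2-|M_if|^2)+2(\kappa^2|f|^2-|Mf|^2)+|(M_i+M)f|^2.$$
Take for $f$ a column of $H^\top$ times a polynomial $g$ of degree at most $2k-2$, and sum over the columns. By (C3) and (C4), $\Lambda[\omega_\tau g^2(4\kappa^2\rho-\psi)]\ge0$. Now $(4\kappa^2\rho)^k-\psi^k$ is the product of $4\kappa^2\rho-\psi$ and a sum of squares of degree at most $4k-4$. Hence
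$$\Lambda[\omega_\tau\psi^k]\le(4\kappa^2)^k\Lambda[\omega_\tau\rho^k].$$

Set $Y=\rho^k\sum_{t\in\mathcal I_i}\omega_t$ and $T=bN(9\kappa\beta)^{2k}$. Summing (5) over $\tau\in\mathcal I_i$ gives $\Lambda[Y^2]\le T\Lambda[Y]$. By (C1) and (C2),
$$0\le\Lambda[(Y-T)^2]\le-T\Lambda[Y]+sT^2,$$
so $\Lambda[Y]\le sT$.

Finally, $f\mapsto\Lambda[\omega_tf]$ maps $1$ to $1$ and is nonnegative on squares. For $\|U\|_F=1$, the three elementary facts give
$$\langle U,M_i-\hat M(t)\rangle^{2k}\le\Lambda[\omega_t\langle U,H\rangle^{2k}]\le\Lambda[\omega_t\rho^k].$$
Maximizing over $U$, and summing over $t\in\mathcal I_i$ and over $i$, proves (4). ■

The matrices $\Xi(t)$ appear only in the analysis, so they may depend on unobserved quantities. Condition (3) also concerns the whole record rather than the samples of one mode. This is why the selection made by the switching rule does no harm.

To verify (3), define for each admissible $a=(i_1,\dots,i_\nu)$
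$$m_a(t)=F_{i_1}\cdots F_{i_\nu}F_{\sigma(t-\nu-1)}\varphi(t-\nu-1).$$
This vector is $\mathcal F_{t-\nu-1}$-measurable, while $\eta_a(t)$ is independent of $\mathcal F_{t-\nu-1}$. For the word $a$ that actually precedes time $t$,
$$\varphi(t)=m_a(t)+\eta_a(t).\tag{6}$$

Call a random vector $X$ *$K$-subgaussian* if $(\mathbb E|v^\top X|^m)^{1/m}\le K\sqrt m\,|v|$ for all $v$ and all $m\ge1$. For any fixed matrix $U$ and $m\ge2$, the inequalities of Minkowski and Markov then give
$$
(\mathbb E|UX|^m)^{1/m}\le K\sqrt m\,\|U\|_F,\qquad \mathbb P\big(|UX|>3K\sqrt m\,\|U\|_F\big)\le\exp(-m).\tag{7}
$$

*Lemma 2:* Assume A1–A3. Set $K=\kappa^c\sqrt{\log s}$ and $R=cK\sqrt{p\ell}$. Then $\varphi(t)$ is $K$-subgaussian. Moreover, there are an integer $h$ with $\nu<h\le c\kappa\ell$ and $\mathcal F_{t-h}$-measurable indicators $\chi(t)$ such that:

(i) conditionally on $\mathcal F_{t-h}$, the vectors $\chi(t)\varphi(t)$, $\chi(t)m_a(t)$, $\eta_a(t)$ and $e(t)$ are $K$-subgaussian;

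(ii) with probability at least $1-\delta/8$, we have $\chi(t)=1$ and $|\varphi(t)|,|e(t)|\le R$ for all $0\le t<N$.

*Proof:* Unroll (2) as
$$\varphi(t)=\sum_{j\ge0}F_{\sigma(t-1)}\cdots F_{\sigma(t-j)}\,\eta(t-j),$$
with all signals zero before the starting time. By A3, an admissible product of $j$ matrices $F_i$ has norm at most $2\kappa^2\exp(-j/\kappa)$.

For a unit vector $v$, the $j$th term of $v^\top\varphi(t)$ is bounded in modulus by the largest modulus of at most $s^j$ centered Gaussians. These depend only on $\eta(t-j)$, and their standard deviations are at most $2\kappa^3\exp(-j/\kappa)$. Their maximum has $L^m$ norm at most $c\kappa^3\exp(-j/\kappa)\sqrt{m+j\log s}$. Thus every subsum of the series is $c\kappa^5\sqrt{\log s}$-subgaussian. This also holds conditionally on $\mathcal F_{t-h}$ if the subsum contains only terms with $j<h$.

Take $h=\nu+\lceil\kappa\log(4\kappa^4R)\rceil$ and $\chi(t)=\mathbf 1\{|\varphi(t-h)|\le R\}$. When $\chi(t)=1$, the contribution of $\varphi(t-h)$ has norm at most $1$, both in $\varphi(t)$ and in
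$$m_a(t)=F_{i_1}\cdots F_{i_\nu}\big(\varphi(t-\nu)-\eta(t-\nu)\big).$$
The remaining terms are covered by the preceding bound, with an extra factor $2\kappa^2$ for $m_a(t)$. The same summation applies to $\eta_a(t)$, and A1 covers $e(t)$. This proves (i). Statement (ii) follows from (7) and a union bound. ■

The law of the state has no usable description under an arbitrary switching rule. The following theorem of Diakonikolas, Hopkins, Pensia and Tiegel [19] makes one unnecessary: *every $K$-subgaussian vector $X$, in any dimension, satisfies*
$$\mathbb E(v^\top X)^{2k}\sqsubseteq(cK\sqrt k)^{2k}|v|^{2k}\tag{8}$$
*as polynomials in $v$, for every $k\ge1$.* It is stated there for centered moments. Multiplying $X$ by an independent random sign gives (8).

*Theorem 1:* Assume A1–A3. Let $\beta=\kappa^{c_1}k\log s$ and $N\ge c_1\kappa\ell\,p^{4k}/\delta$. With probability at least $1-\delta/2$, (C1)–(C5) are feasible and every solution satisfies
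$$
\Big(\frac1N\sum_t\|\hat M(t)-M_{\sigma(t)}\|_F^{2k}\Big)^{1/(2k)}\le9\kappa\beta\,s^{(\nu+2)/(2k)}.\tag{9}
$$

*Proof:* Omitting the time argument, put
$$\Xi_a=m_a\eta_a^\top+\eta_am_a^\top+\eta_a\eta_a^\top-\Sigma_a.$$
Let $\Xi(t)$ be $\Xi_a(t)$ for the actual word. By (6), $\varphi\varphi^\top-\Xi=m_am_a^\top+\Sigma_a\succeq I$. It remains to prove (3) with $b=s^\nu$.

Let $\xi$ and $X$ be independent and $K$-subgaussian, with $\xi$ a centered Gaussian. We claim that
$$\mathbb E(\xi^\top GX)^{2k}\sqsubseteq(cK^2k)^{2k}\|G\|_F^{2k}.\tag{10}$$
By (8), the left side is $\sqsubseteq(cK\sqrt k)^{2k}\,\mathbb E|G^\top\xi|^{2k}$. Put $Y=G^\top\operatorname{Cov}(\xi)^{1/2}$. Wick's formula writes the last expectation as a sum of $(2k-1)!!$ products of traces $\operatorname{tr}((Y^\top Y)^j)$, whose exponents add up to $k$. Each trace is the squared Frobenius norm of a product of $j$ factors $Y$ or $Y^\top$, so it is $\sqsubseteq\|Y\|_F^{2j}$. Since $\operatorname{Cov}(\xi)\preceq2K^2I$, we get $\mathbb E|G^\top\xi|^{2k}\sqsubseteq(4kK^2)^k\|G\|_F^{2k}$. This proves (10).

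Let $\eta'$ be an independent copy of $\eta_a$. Jensen's inequality gives
$$\mathbb E\langle G,\eta_a\eta_a^\top-\Sigma_a\rangle^{2k}\sqsubseteq\mathbb E\langle G,\eta_a\eta_a^\top-\eta'\eta'^\top\rangle^{2k}=\mathbb E\langle G,\xi_+\xi_-^\top+\xi_-\xi_+^\top\rangle^{2k},$$
where $\xi_\pm=(\eta_a\pm\eta')/\sqrt2$ are independent copies of $\eta_a$.

Now let $X_t$ be either $\chi(t)e(t)\varphi(t)^\top$ or $\chi(t)\Xi_a(t)$. The last display, (10) and Lemma 2 show that, for some $\beta_0=cK^2k$,
$$
\mathbb E\big[\langle G,X_t\rangle^{2k}\mid\mathcal F_{t-h}\big]\sqsubseteq\beta_0^{2k}\|G\|_F^{2k},\qquad\mathbb E\|X_t\|_F^{4k}\le(\beta_0p)^{4k}.\tag{11}
$$
The second bound uses (7) and the Cauchy–Schwarz inequality.

Let $T_t$ be the tensor $X_t^{\otimes2k}$ in the first case, and its average over admissible $a$ in the second. Put $Z_t=T_t-\mathbb E[T_t\mid\mathcal F_{t-h}]$. Since $Z_t$ is $\mathcal F_{t+1}$-measurable, $Z_t$ and $Z_\tau$ are uncorrelated when $|t-\tau|>h$. Their average $\bar Z$ therefore satisfies
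$$\mathbb E\|\bar Z\|_F^2\le(2h+1)(\beta_0p)^{4k}/N.$$
For $c_1$ large, $\|\bar Z\|_F\le\beta_0^{2k}$ except with probability $\delta/8$. Viewing $\bar Z$ as a quadratic form in $G^{\otimes k}$, we then have $\langle\bar Z,G^{\otimes2k}\rangle\sqsubseteq\beta_0^{2k}\|G\|_F^{2k}$.

Add this bound to the time average of the first inequality in (11). Also use $\langle G,\Xi(t)\rangle^{2k}\sqsubseteq\sum_a\langle G,\Xi_a(t)\rangle^{2k}$, where the sum has at most $s^\nu$ terms. On the event of Lemma 2(ii), this gives (3) for any $\beta\ge2\beta_0$. Lemma 1 completes the proof. ■

Theorem 1 assumes neither separation nor a minimum frequency of the modes. Its error bound does not depend on the dimension, although the distance between two modes can be of order $\sqrt p$.

### B. Implementation aspects

Suppose that we know $s$, $\kappa$, a lower bound $\alpha$ on the shares $|\mathcal I_i|/N$, and a lower bound $\Delta$ on the distances $\|M_i-M_j\|_F$. The complete method has four steps.

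1. Solve (C1)–(C5) with $\beta$ as in Theorem 1, and form the matrices $\hat M(t)$.
2. Put $\varepsilon=\Delta^{3/4}$. Call $\hat M(t)$ *dense* if $\|\hat M(\tau)-\hat M(t)\|_F\le2\varepsilon$ for at least $\alpha N/2$ times $\tau$. Greedily select a maximal family $\hat M_1,\hat M_2,\dots$ of dense matrices at mutual distance greater than $6\varepsilon$.
3. Give each sample the label $i$ that minimizes $|z(t)-\hat M_i\varphi(t)|$. Replace each $\hat M_i$ by the least-squares fit to its samples.
4. Repeat Step 3 once.

For $N\ge p^{4k}$, the semidefinite program has size polynomial in $N$. The other steps take polynomially many arithmetic operations.

The program need not be solved exactly. The proof of Lemma 1 adds up constraints tested against sums of squares whose coefficients are at most exponential in a polynomial of the input size. The same is then true of the squared polynomials themselves, as integration against a standard Gaussian measure shows. An exponentially small violation of the matrix inequalities thus at most doubles the right side of (4), which the proof below tolerates. The ellipsoid method reaches this accuracy in polynomial time.

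### C. Exact recovery in the presence of noise

The analysis of Steps 3 and 4 needs bounds that hold for all matrices at once, because the estimates depend on the data.

*Lemma 3:* Assume A1–A3 and $\|M_i-M_j\|_F\ge\Delta$ for $i\ne j$. There is $\Theta=(\kappa\ell)^c$ such that, if $\Delta\ge\Theta$ and $\alpha N\ge\Theta p$, the following hold with probability at least $1-\delta/2$.

(i) $|\varphi(t)|^2,|e(t)|^2\le\Theta p$ for all $t$.

(ii) For all $t$ and $i\ne j$, the vector $g=(M_j-M_i)\varphi(t)$ satisfies $|g|\ge\Delta/2$ and $|e(t)^\top g|\le\Theta|g|$.

(iii) For every matrix $U$, the inequality $|U\varphi(t)|+|e(t)^\top U\varphi(t)|\le\Theta\|U\|_F$ fails at no more than $\Theta p^2$ times.

(iv) Every set $\mathcal J$ of at least $\alpha N/2$ times satisfies $\sum_{t\in\mathcal J}\varphi(t)\varphi(t)^\top\succeq2^{-12}\alpha^3s^{-2\nu}N\,I$.

(v) $\big\|\sum_{t\in\mathcal I_i}e(t)\varphi(t)^\top\big\|_F\le\Theta p\sqrt{N/\delta}$ for all $i$.

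*Proof:* Lemma 2(ii) gives (i). We show that, on that event, each other statement fails with probability at most $\delta/16$.

For (ii), put $H=M_j-M_i$ and fix a word $a$. Given $\mathcal F_{t-\nu-1}$, the vector $g_a=H(m_a(t)+\eta_a(t))$ is Gaussian with covariance at least $HH^\top$. For $\lambda=1/(8\kappa^2)$ we have $2\lambda HH^\top\preceq I$, and hence
$$\mathbb E\exp(-\lambda|g_a|^2)\le\det(I+2\lambda HH^\top)^{-1/2}\le\exp(-\lambda\Delta^2/2).$$
Thus $\mathbb P(|g_a|<\Delta/2)\le\exp(-\Delta^2/(32\kappa^2))$. Given $\mathcal F_t$, the variable $e(t)^\top g$ is a centered Gaussian of variance at most $\kappa^2|g|^2$. A union bound over at most $Ns^{\nu+2}$ choices proves (ii).

For (iii) and (iv) we use a counting bound. If events $\mathcal E_t\in\mathcal F_{t+1}$ satisfy $\mathbb P(\mathcal E_t\mid\mathcal F_{t-h})\le q$, then
$$
\mathbb P\big(\#\{t:\mathcal E_t\text{ occurs}\}>2qN+(h+1)x\big)\le(h+1)\exp(-x).\tag{12}
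$$
Indeed, on a residue class modulo $h+1$ with $N'$ elements, successive conditioning bounds the exponential moment of the count by $\exp(2qN')$.

For (iii), fix $U$ with $\|U\|_F=1$. By Lemma 2(i), (7) and the Gaussian tail of $e(t)$, the event
$$\chi(t)\big(|U\varphi(t)|+|e(t)^\top U\varphi(t)|\big)>cK^2\ell$$
has conditional probability at most $1/N$. Apply (12), with $x=cp^2\ell$, to each point of an $R^{-2}$-net of the unit Frobenius sphere. Passing from the net to the sphere changes the tested quantity by at most $2$. This proves (iii).

For (iv), put $\zeta=\alpha/(32s^\nu)$ and fix a unit vector $v$. By (6) and $\Sigma_a\succeq I$, the event $|v^\top\varphi(t)|\le2\zeta$ has conditional probability at most $2\zeta s^\nu=\alpha/16$. Apply (12), with $x=cp\kappa\ell$, on a $\zeta/R$-net of the unit sphere. Since $\alpha N\ge\Theta p$, every unit vector $v$ then has at most $\alpha N/4$ times with $|v^\top\varphi(t)|\le\zeta$. Hence $\sum_{t\in\mathcal J}(v^\top\varphi(t))^2\ge\zeta^2\alpha N/4$, which is (iv).

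By A2, each sum in (v) is a sum of martingale differences. Their expected squared norms add up to at most $2N\kappa^2K^2p^2$. Markov's inequality gives (v). ■

*Theorem 2:* Assume A1–A3 and $\|M_i-M_j\|_F\ge\Delta$ for $i\ne j$. Suppose that
$$
\Delta\ge(\kappa\ell)^{c_2},\qquad\Delta^k\ge(2/\alpha)^{\nu+3},\qquad N\ge p^{c_2k}/\delta.\tag{13}
$$
Then, with probability at least $1-\delta$, the following holds. If every mode is active at least $\alpha N$ times, the labels in Step 4 equal $\sigma(t)$ for all $t$, up to one permutation of the modes. The returned matrices are therefore the least-squares estimates obtained with known modes. For a noiseless system, they are the true matrices.

*Proof:* We may assume $s\le1/\alpha$. Since $4\kappa^2\le\Delta\le2\kappa\sqrt p$, we have $\Delta\le p$. Consequently $\alpha^{-(\nu+3)}\le p^k$. Also $k\le\ell$, so for $c_2$ large both $9\kappa\beta$ and $48\Theta$ are at most $\Delta^{1/4}$. Theorem 1 and Lemma 3 apply, and we work on the intersection of their events.

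Call $t$ *bad* if $\|\hat M(t)-M_{\sigma(t)}\|_F>\varepsilon$, and *good* otherwise. By (9) and (13), the number of bad times is at most
$$Ns^{\nu+2}(9\kappa\beta/\varepsilon)^{2k}\le Ns^{\nu+2}\Delta^{-k}\le\alpha N/8.$$
Each mode thus has more than $\alpha N/2$ good times, and their estimates are dense. Conversely, a dense matrix has a good neighbor, so it is within $3\varepsilon$ of a mode. As $\Delta>12\varepsilon$, Step 2 selects exactly one matrix per mode. After renumbering, the errors $U_i=\hat M_i-M_i$ satisfy $\|U_i\|_F\le3\varepsilon$.

We claim that time $t$ is labeled correctly whenever
$$
|U_i\varphi(t)|+|e(t)^\top U_i\varphi(t)|\le\Delta/16\quad\text{for all }i.\tag{14}
$$
Let $j=\sigma(t)$, $i\ne j$ and $g=(M_j-M_i)\varphi(t)$. The squared residual for label $i$ minus that for label $j$ is
$$|g-U_i\varphi(t)|^2-|U_j\varphi(t)|^2+2e(t)^\top g-2e(t)^\top(U_i-U_j)\varphi(t).$$
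By (14) and Lemma 3(ii), this is at least $\tfrac34|g|^2-2\Theta|g|-\tfrac12|g|>0$. This proves the claim.

Since $3\varepsilon\Theta\le\Delta/16$, Lemma 3(iii) shows that Step 3 mislabels at most $s\Theta p^2\le p^{k+3}$ samples. Each estimated class $\mathcal J_i$ therefore has at least $\alpha N/2$ elements. By Lemma 3(iv), its Gram matrix is at least $2^{-12}p^{-2k}N\,I$.

The sum $\sum_{t\in\mathcal J_i}(z(t)-M_i\varphi(t))\varphi(t)^\top$ differs from the sum in Lemma 3(v) by at most $p^{k+3}$ terms. Each has Frobenius norm at most $3\kappa\Theta p\le p^3$. The new errors after the fit in Step 3 thus satisfy
$$\|U_i\|_F\le\frac{2^{12}p^{2k}}N\Big(p^2\sqrt{N/\delta}+p^{k+6}\Big)\le\frac1{2p^2}$$
for $c_2$ large. By Lemma 3(i), condition (14) now holds at every time, so Step 4 makes no labeling error. Lemma 3(iv) shows that the final fits are unique. ■

*Corollary 1:* Fix $\kappa,\nu,\delta$ and assume A1–A3. Suppose that the modes have shares at least $\alpha$ and separation $\Delta\ge c'\log^{2c_2}(p/\alpha)$, where $c'$ depends only on the fixed constants. Then the guarantee of Theorem 2 holds with record length and running time
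$$p^{\,O(1+\log(1/\alpha)/\log\Delta)}.$$
This is polynomial in $p$ and $1/\alpha$ if, in addition, $\Delta\ge\min(p,1/\alpha)^\epsilon$ for a fixed $\epsilon>0$.

*Proof:* Take $k=\lceil(\nu+3)\log(2/\alpha)/\log\Delta\rceil$ and $N=\lceil p^{c_2k}/\delta\rceil$. Then $\ell=O(\log^2(p/\alpha))$, so (13) holds. ■

For example, let $x(t+1)=\tfrac12O_{\sigma(t)}x(t)+w(t)$, with standard Gaussian noise and polynomially many independent random orthogonal matrices $O_i$. Then $\kappa=2$ and $\nu=0$, and $\Delta=\sqrt n/2$ is a valid separation with high probability. For large $n$, identification takes polynomial time under any causal rule that gives each mode an inverse-polynomial share of the record.

## III. A matching lower bound

We now show that the exponent in Corollary 1 has the right order for SQ algorithms. In the systems below, the pairs $(x(t),y(t))$ are independent and identically distributed. An SQ algorithm with tolerance $\tau$ adaptively chooses functions $f(x,y)$ with values in $[-1,1]$, and receives their expectations up to an adversarial error $\tau$. This models averaging over about $\tau^{-2}$ samples [20].

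The construction rests on a switching rule that makes the state and the output look independent to polynomials of low degree.

*Lemma 4:* Let $k\ge1$ and $r\ge2$ be integers with $r\ge ck\log r$. There is a random $r\times r$ matrix $W$, jointly distributed with $g\sim\mathcal N(0,I_r)$, with the following properties.

(i) $W$ takes finitely many values, each with probability at least $r^{-ck}$. Each value is an orthogonal matrix times a scalar in $[1/2,2]$. Distinct values are at squared Frobenius distance at least $r/4$.

(ii) The pair $(g,Wg)$ has the same moments up to degree $k$ as a pair $(g,g^\circ)$ with $|g^\circ|\le2|g|$, whose law is within $4\exp(-r/16)$ of $\mathcal N(0,I_{2r})$ in total variation.

*Proof:* We choose a gain according to $|g|$, and then a rotation.

*The gain.* Put $J=[r/2,2r]$. A $\chi^2_r$ variable falls outside $J$ with probability at most $2\exp(-r/16)$. Let $Y$ be such a variable conditioned to lie in $J$. For $a\in J$, let $\lambda_a$ be the law of $Y/a$. It is supported in $[1/4,4]$, and its density is at least $1/c$ on $[r/a,(r+1)/a]$.

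Let $f$ be a univariate polynomial of degree at most $k$. Cut the last interval into $2k+1$ equal pieces. In every other piece, choose a point where $|f|\le ckr\int|f|\,d\lambda_a$. These $k+1$ points are at least $1/(ckr)$ apart. Lagrange interpolation gives, for an integer $T\le r^{ck}$ independent of $a$ and $f$,
$$\sup_{[1/4,4]}(|f|+|f'|)\le T\int|f|\,d\lambda_a.$$
Let $\mathcal G$ be the set of multiples of $1/(4T)$ in $[1/4,4]$. If $f\ge0$ on $\mathcal G$, then $f\ge-\frac14\int|f|\,d\lambda_a$ on $[1/4,4]$. Hence
$$\int f\,d\lambda_a\ge\frac12\int|f|\,d\lambda_a\ge\frac1{2T|\mathcal G|}\sum_{\gamma\in\mathcal G}f(\gamma).$$
By Farkas' lemma, some probability law on $\mathcal G$ has the same moments as $\lambda_a$ up to degree $k$, with all masses at least $1/(2T|\mathcal G|)$. We take the one of least Euclidean norm, which is measurable in $a$. Draw $\gamma$ from this law if $a=|g|^2\in J$, and set $\gamma=1$ otherwise.

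*The rotation.* Polynomials of degree at most $k$ on the orthogonal group form a space of dimension $d\le(r^2+1)^k$. Let $\mathbf f(O)\in\mathbb R^d$ list a basis that is orthonormal for Haar measure, with first element $1$. By invariance, $|\mathbf f(O)|^2=d$ for all $O$.

Draw $m=64d^3$ independent Haar matrices $O_l$, and put $\Gamma=m^{-1}\sum_l\mathbf f(O_l)\mathbf f(O_l)^\top$. Since $\mathbb E\|\Gamma-I\|_F^2\le d^2/m$, we have $\|\Gamma-I\|_F\le1/(4\sqrt d)$ with probability at least $3/4$. Let $\mathbf e_1$ be the first coordinate vector. On that event, the weights
$$\pi_l=m^{-1}\mathbf f(O_l)^\top\Gamma^{-1}\mathbf e_1$$
satisfy $|m\pi_l-1|\le1/3$ and $\sum_l\pi_l\mathbf f(O_l)=\mathbf e_1$. They thus form a probability law with the Haar moments up to degree $k$.

For each $\gamma\in\mathcal G$, draw one more Haar matrix $U_\gamma$, and put $O_{\gamma,l}=U_\gamma O_l$. For distinct index pairs, $O_{\gamma,l}^\top O_{\gamma',l'}$ is Haar distributed. Its trace exceeds $r/2$ only if a diagonal entry exceeds $1/2$, which has probability at most $r\exp(-r/8)$. By a union bound, we can fix all these matrices so that the weights are valid and all these traces are at most $r/2$.

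Given $\gamma$, set $W=\sqrt\gamma\,O_{\gamma,l}$ with probability $\pi_l$. Two values of $W$ are at squared distance at least $r(\gamma+\gamma'-\sqrt{\gamma\gamma'})\ge r/4$. With the lower bounds on the masses, this proves (i).

Given $g$, let $g^\circ$ have a uniform direction and an independent squared length, distributed as $Y$ if $|g|^2\in J$ and equal to $|g|^2$ otherwise. Averaging a polynomial of degree at most $k$ in $Wg$ over $l$ gives its spherical average, which is a polynomial of degree at most $k/2$ in $\gamma$. So $Wg$ and $g^\circ$ have the same conditional moments up to degree $k$. The bound $|g^\circ|\le2|g|$ is immediate, and the $\chi_r^2$ tail bound gives the total variation estimate. ■

*Theorem 3:* Let $k\ge1$, $n\ge2$ and $r$ be integers with $c_3k\log n\le r\le n^{1/8}$. There is a finite family of systems (1), with $n$ states and $n$ outputs, such that:

(i) each system satisfies A1–A3 with $\kappa=2$ and $\nu=0$;

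(ii) its modes are at distance at least $\sqrt r/8$, and each has probability at least $r^{-c_3k}$;

(iii) for a uniformly chosen member and suitable valid answers, every SQ algorithm making at most $\exp(n^{1/3})$ queries of tolerance $n^{-k/20}$ has probability less than $1/10$ of returning a matrix within $\sqrt r/20$ of any mode.

*Proof:* Taking $c_3$ large forces $n$ to be large and makes Lemma 4 applicable. For $V\in\mathbb R^{n\times r}$ with orthonormal columns, consider
$$x(t+1)=w(t),\qquad y(t)=\tfrac14VW(t)V^\top x(t)+v(t).$$
Here $w(t)\sim\mathcal N(0,I)$ and $v(t)\sim\mathcal N(0,I-VV^\top/16)$ are independent, and $W(t)$ is drawn as in Lemma 4 given $g=V^\top x(t)$. Statements (i) and (ii) follow.

*The family.* Put $\varepsilon=n^{-1/4}$. For independent uniform $V$ and $V'$, two $1/4$-nets and the spherical cap bound give
$$\mathbb P(\|V^\top V'\|_2>\varepsilon)\le81^r\exp(-\sqrt n/8).$$
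There is therefore a family $\mathcal V$ of at least $\exp(\sqrt n/20)$ such matrices with all pairwise overlaps at most $\varepsilon$. Modes of different members are at squared distance at least $(r/2-8r\varepsilon^2)/16\ge r/64$. A given output matrix is thus successful for at most one member.

*Likelihood ratios.* The pair $(V^\top x,V^\top y)$ has the law of
$$\zeta=\big(g,\ \tfrac14Wg+\tfrac{\sqrt{15}}4g'\big),$$
where $g'$ is an independent standard Gaussian. The remaining components of $(x,y)$ are standard Gaussian and independent of this pair. Let $L$ be the density of $\zeta$ relative to $\mathcal N(0,I_{2r})$. Then $(x,y)$ has density $L_V=L(V^\top x,V^\top y)$ relative to $\mathcal N(0,I_{2n})$. Norms and inner products of functions below refer to these Gaussian measures. By convexity and a Gaussian integral,
$$\|L\|^2\le(256/255)^{r/2}\,\mathbb E\exp(|g|^2/4)\le2^r.$$

Write $L=1+\sum_{j\ge1}L_j$ for the decomposition by Hermite degree. Let $\theta=1/(10r)$. Let $\Psi(\zeta)$ list all orthonormal Hermite polynomials at $\zeta$, those of degree $j$ being multiplied by $\theta^{j/2}$. Mehler's formula gives
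$$|\Psi(\zeta)|^2\le(1-\theta^2)^{-r}\exp(\theta|\zeta|^2).$$
As $|\zeta|^2\le2(|g|^2+|g'|^2)$, we get $\mathbb E|\Psi(\zeta)|^2\le2$. The same bound holds for a standard Gaussian vector, and for the vector $\zeta^\circ$ obtained by replacing $Wg$ with $g^\circ$. It follows that
$$
\sum_{j\ge1}\theta^j\|L_j\|^2\le2,\qquad\sum_{j=1}^k\theta^j\|L_j\|^2\le32\exp(-r/16).\tag{15}
$$
The first sum is at most $|\mathbb E\Psi(\zeta)|^2$. In the second, Lemma 4(ii) lets us replace $\zeta$ by $\zeta^\circ$. We couple $\zeta^\circ$ with a standard Gaussian so that they differ with probability at most $4\exp(-r/16)$, and apply the Cauchy–Schwarz inequality.

The cross-covariance between $(V^\top x,V^\top y)$ and $(V'^\top x,V'^\top y)$ under $\mathcal N(0,I_{2n})$ has norm at most $\varepsilon$. Its $j$th tensor power governs the correlation between Hermite components of degree $j$. Since $\varepsilon\le\theta$, (15) gives, for distinct members and $\tau=n^{-k/20}$,
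$$
|\langle L_V-1,L_{V'}-1\rangle|\le\sum_{j\ge1}\varepsilon^j\|L_j\|^2\le32\exp(-r/16)+2(10n^{-1/8})^{k+1}\le\frac{\tau^2}2.
$$

*The queries.* Suppose that a query $f$ satisfies $|\langle f,L_V-1\rangle|>\tau$ for $m$ members. Adding these inequalities with suitable signs, and using $\|f\|\le1$, gives $m^2\tau^2\le m2^r+m^2\tau^2/2$. Thus $m\le2^{r+1}\tau^{-2}$.

Answer each query with its standard Gaussian expectation whenever that is valid. Fix the random choices of the algorithm, and consider the run in which all answers are of this kind. This is the actual run for all but $\exp(n^{1/3})2^{r+1}\tau^{-2}$ members, and its output succeeds for at most one member. The success probability is therefore at most
$$\big(1+\exp(n^{1/3})\,2^{r+1}n^{k/10}\big)\exp(-\sqrt n/20)<1/10,$$
because $k\log n\le r\le n^{1/8}$. ■

*Corollary 2:* Suppose that $\log(n/\alpha)\le\Delta\le n^{1/16}/9$, and that $\log(1/\alpha)/\log\Delta$ exceeds a universal constant. Consider the systems of Theorem 3 with separation at least $\Delta$ and mode probabilities at least $2\alpha$. An SQ algorithm that finds one mode to within $\Delta/3$ on each of them, with probability at least $1/10$, needs more than $\exp(n^{1/3})$ queries or tolerance
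$$n^{-\Omega(\log(1/\alpha)/\log\Delta)}.$$

*Proof:* Apply Theorem 3 with $r=\lceil64\Delta^2\rceil$ and $k=\lfloor\log(1/(2\alpha))/(c_3\log r)\rfloor$. ■

These systems have $p=3n$. In the range of separations common to Corollaries 1 and 2, the exponents therefore agree up to a constant factor. The convex method is polynomial in $p$ and $1/\alpha$ when $\Delta\ge\min(p,1/\alpha)^{\Omega(1)}$. When $\Delta=\min(p,1/\alpha)^{o(1)}$, no SQ algorithm has both a polynomial number of queries and inverse-polynomial tolerance.

## IV. Conclusion

Treating the equations of a MIMO switched model jointly, as advocated in [1], changes the computational cost of identification. Under A1–A3, sufficiently separated and sufficiently visited modes can be recovered exactly under any causal switching rule. The exponent of the cost is of order $1+\log(1/\alpha)/\log\Delta$, and this ratio is necessary for SQ algorithms in the range of Corollary 2.

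The results concern systems of large dimension, since $\Delta\le2\kappa\sqrt p$, and the polynomial bounds have not been optimized. The lower bound applies to SQ algorithms only, and the convex method is not itself formulated as one. The state is still assumed to be measured. Whether the same exponent governs identification with a hidden state under state-dependent switching is left open.
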